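\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\compl}{\mathbb{C}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Zc}{Z_{\textup{c}}}
\DeclareMathOperator{\He}{He}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\title{\LARGE \bf Learning controllers for LMI regions: a short proof through a worst-case direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input and state data are recorded from an unknown linear system under a disturbance of bounded energy, and are assumed to have full row rank.
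A feedback gain and a common Lyapunov-like matrix are sought that confine the closed-loop eigenvalues to an LMI region for every system explaining the data.
Bisoffi, De Persis and Tesi gave a sufficient linear matrix inequality (LMI) for this problem, and a necessary and sufficient one when the matrix $\beta$ describing the region has rank at most one.
We give a short, self-contained proof of both theorems under their original assumptions.
Sufficiency follows from one matrix identity.
For necessity, we read the required scaling off a worst-case direction and verify it through a polynomial inequality in one variable.
Petersen's lemma and the S-lemma are not invoked, and no separation, duality or connectedness argument is needed.
\end{abstract}

\section{Introduction}

Noisy measurements determine a set of linear systems rather than a single one, so a controller computed from them has to work on that entire set.
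When the requirement concerns the transient response, it is convenient to state it as an LMI region for the closed-loop eigenvalues \cite{chilali1996,chilali1999}.
Bisoffi, De Persis and Tesi \cite{source} converted this design problem into convex programs, for full-rank data and an energy bound on the disturbance.
Their two theorems are a sufficient condition for an arbitrary region with data $(\alpha,\beta)$ \cite[Thm.~1]{source}, and a necessary and sufficient condition when $\beta$ has rank at most one \cite[Thm.~2]{source}.

The hard part is necessity, where a single scalar multiplier has to serve all directions of a matrix inequality at once.
In \cite{source}, the consistent systems are first parametrized by a matrix of bounded norm \cite[Prop.~1]{viaPetersen}, and the multiplier is then supplied by Petersen's lemma \cite{petersen1987}.
That lemma rests on a result of Petersen and Hollot about three quadratic forms \cite{petersen1986}, which is related to Duffin's theory of overdamped systems \cite{duffin1955}.
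The multiplier can also be obtained from the classical S-lemma \cite{khlebnikov2008,polik2007} or from its matrix versions \cite{vanwaarde2022,vanwaarde2023}.
On each of these routes, the difficulty lies in an existence theorem for the multiplier.

Our contribution is a proof in which the multiplier is written down and then checked.
Given a solution of the design problem, we take the direction in which the uncertainty consumes the largest fraction of the nominal margin.
We scale the solution so that the two quadratic terms of the LMI condition are equal in that direction.
A computation along a line then shows that this scaling works in all directions.
Both theorems of \cite{source} are recovered in full, in continuous and discrete time and including degenerate uncertainty sets.
The theorems themselves, and the existence of the multiplier, are known; what we add is this direct verification (Lemma~\ref{lem:scaling}).

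\textbf{\itshape Structure:}
Sections~\ref{sec:review} and~\ref{sec:setting} set up the problem.
Section~\ref{sec:suff} proves sufficiency and Section~\ref{sec:nec} proves necessity; each ends with intersections of regions.
Section~\ref{sec:comparison} compares the argument with earlier ones and attributes its ingredients.

\textbf{\itshape Notation:}
For a real square matrix $X$, $\He X := X+X^\top$.
For a symmetric $X$, we write $X[\xi]:=\xi^\top X\xi$ for its quadratic form, and $X\succ0$ ($X\succeq0$) if it is positive definite (semidefinite).
A block determined by symmetry is shown as $\star$.
The Kronecker product is $\otimes$.

\section{Review on LMI regions}
\label{sec:review}

We borrow one definition and one fact from \cite{chilali1996}.

\begin{definition}{\cite[Def.~2.1]{chilali1996}}
Given $\alpha=\alpha^\top$ and $\beta$ in $\real^{s\times s}$, the LMI region with data $(\alpha,\beta)$ is
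$\mathcal S:=\{z\in\compl\colon \alpha+z\beta+\bar z\beta^\top\prec0\}$.
\end{definition}

\begin{fact}{\cite[Thm.~2.2]{chilali1996}}
\label{fact:region}
A real square matrix $A$ has its spectrum in $\mathcal S$ exactly when $\alpha\otimes P+\He\{\beta\otimes(AP)\}\prec0$ for some $P=P^\top\succ0$.
\end{fact}

Fact~\ref{fact:region} explains the design problem below and plays no role in the proofs.

\section{Data-driven setting}
\label{sec:setting}

\subsection{Problem formulation}

The setting is that of \cite{source}.
The plant is $x^\circ=A_\star x+B_\star u+d$, with state $x\in\real^n$ and input $u\in\real^m$, where $x^\circ$ stands for $\dot x$ or $x^+$.
An experiment yields $T$ samples of $u$, $x$ and $x^\circ$, which form the columns of $U_0$, $X_0$ and $X_1$.
Neither $(A_\star,B_\star)$ nor the matrix $D_0$ of disturbance samples is available, but $D_0D_0^\top\preceq\Delta\Delta^\top$ for a given matrix $\Delta$.

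Represent a pair $(A,B)$ by $Z:=\bmat{A&B}^\top$ and let $\Phi:=\smat{X_0\\U_0}$.
The systems consistent with the data form the set
\begin{equation*}
\mathcal C:=\{Z\colon (X_1-Z^\top\Phi)(X_1-Z^\top\Phi)^\top\preceq\Delta\Delta^\top\},
\end{equation*}
which is nonempty because it contains the plant.
For $P\in\real^{n\times n}$ and $Y\in\real^{m\times n}$, put
\begin{equation*}
W:=\smat{P\\Y},\quad M(Z,W):=\alpha\otimes P+\He\{\beta\otimes(Z^\top W)\}.
\end{equation*}
When $Y=KP$, we have $Z^\top W=(A+BK)P$.
The design problem of \cite{source} is therefore
\begin{subequations}
\label{problem}
\begin{align}
&\text{find} && P=P^\top\succ0,\ K\\
&\text{s.~t.} && M\big(Z,\smat{P\\KP}\big)\prec0\quad\forall Z\in\mathcal C.
\end{align}
\end{subequations}

\subsection{Centered form of set $\mathcal C$}

The following rank condition is \cite[Assumption~1]{source}.

\begin{assumption}
\label{ass:rank}
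The rows of $\Phi$ are linearly independent.
\end{assumption}

Then $\mb A:=\Phi\Phi^\top\succ0$ and, as in \cite{source}, we define
\begin{equation*}
\Zc:=\mb A^{-1}\Phi X_1^\top,\quad
\mb Q:=\Delta\Delta^\top-X_1X_1^\top+\Zc^\top\mb A\Zc.
\end{equation*}
For $Z=\Zc+E$, the product in the definition of $\mathcal C$ expands to $X_1X_1^\top-\Zc^\top\mb A\Zc+E^\top\mb AE$. Hence
\begin{equation}
\label{centered}
\mathcal C=\{\Zc+E\colon E^\top\mb AE\preceq\mb Q\}.
\end{equation}
Since $\mathcal C$ is nonempty, \eqref{centered} also gives $\mb Q\succeq0$.

\section{Sufficiency for generic LMI regions}
\label{sec:suff}

Both programs of \cite{source} are instances of a single one.
Choose any factorization $\beta=\eta\gamma^\top$ with $\eta,\gamma\in\real^{s\times k}$, let
\begin{equation*}
L(W):=\bmat{(\eta\eta^\top)\otimes\mb Q+M(\Zc,W)&\star\\ \gamma^\top\otimes W&-I_k\otimes\mb A},
\end{equation*}
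and consider
\begin{subequations}
\label{program}
\begin{align}
&\text{find} && P=P^\top\succ0,\ Y\\
&\text{s.~t.} && L\big(\smat{P\\Y}\big)\prec0.
\end{align}
\end{subequations}
The choice $(\eta,\gamma)=(\beta,I_s)$ is the program of \cite[Thm.~1]{source}.
The case $k=1$ is the program of \cite[Thm.~2]{source}, because then
$(\eta\otimes I_n)\mb Q(\eta^\top\otimes I_n)=(\eta\eta^\top)\otimes\mb Q$ and
$(\eta\otimes I_n)\Zc^\top(\gamma^\top\otimes W)=\beta\otimes(\Zc^\top W)$.

\begin{theorem}
\label{thm:suff}
Under Assumption~\ref{ass:rank}, and for any factorization $\beta=\eta\gamma^\top$, if $(P,Y)$ solves \eqref{program}, then $P$ and $K=YP^{-1}$ solve \eqref{problem}.
\end{theorem}

\begin{proof}
Let $Z=\Zc+E\in\mathcal C$.
Since $(\eta\otimes E^\top)(\gamma^\top\otimes W)=\beta\otimes(E^\top W)$, multiplying out gives
\begin{multline*}
\bmat{I\\ \eta^\top\otimes E}^\top L(W)\bmat{I\\ \eta^\top\otimes E}\\
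=M(Z,W)+(\eta\eta^\top)\otimes(\mb Q-E^\top\mb AE).
\end{multline*}
The left side is negative definite, and the last term is positive semidefinite by \eqref{centered}.
Thus $M(Z,W)\prec0$.
\end{proof}

For an intersection of $r$ regions with data $(\alpha_i,\beta_i)$ and factorizations $\beta_i=\eta_i\gamma_i^\top$, denote the corresponding matrices by $M_i$ and $L_i$.
The design problem becomes
\begin{subequations}
\label{problem multi}
\begin{align}
&\text{find} && P=P^\top\succ0,\ K\\
&\text{s.~t.} && M_i\big(Z,\smat{P\\KP}\big)\prec0\quad\forall Z\in\mathcal C,\ i=1,\dots,r.
\end{align}
\end{subequations}
Applying Theorem~\ref{thm:suff} to each region gives the next result, which contains \cite[Cor.~1]{source}.

\begin{corollary}
\label{cor:suff}
Under Assumption~\ref{ass:rank}, if $P=P^\top\succ0$ and $Y$ satisfy $L_i(W)\prec0$ for $i=1,\dots,r$, then $P$ and $K=YP^{-1}$ solve \eqref{problem multi}.
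\end{corollary}

\section{Necessity for special LMI regions}
\label{sec:nec}

We now turn to the converse, for the regions singled out in \cite[Assumption~2]{source}.
These include vertical halfplanes and disks centered on the real axis.

\begin{assumption}
\label{ass:one}
The factorization in \eqref{program} has $k=1$, that is, $\beta=\eta\gamma^\top$ with $\eta,\gamma\in\real^s$.
\end{assumption}

Problem \eqref{problem} is unaffected by a positive scaling of $P$, whereas \eqref{program} is sensitive to the scale of $(P,Y)$.
The next lemma identifies the right scale.
The ratio in its statement is continuous and homogeneous of degree zero, so it attains its maximum on the unit sphere.

\begin{lemma}
\label{lem:scaling}
Let $F,G\succeq0$ be nonzero and let $N\succ0$.
Let $v$ attain
\begin{equation*}
\mu:=\max_{\xi\ne0}\frac{2\sqrt{F[\xi]\,G[\xi]}}{N[\xi]}.
\end{equation*}
Then $\lambda:=\sqrt{F[v]/G[v]}$ is well defined and positive, and
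\begin{equation*}
F+\lambda^2G\preceq\lambda\mu N.
\end{equation*}
\end{lemma}

\begin{proof}
A product of nonzero polynomials is nonzero, so $\mu$, $F[v]$ and $G[v]$ are positive.
After replacing $G$ by $\lambda^2G$ and $N$ by $\lambda\mu N$, we have
\begin{equation*}
4F[\xi]G[\xi]\le N[\xi]^2\ \ \forall\xi,\qquad F[v]=G[v]=\tfrac12N[v],
\end{equation*}
and we must show that $H:=F+G-N\preceq0$.
Put $J:=F-G$ and $R:=F+G+N\succ0$.
Then $H[v]=J[v]=0$ and, for all $\xi$,
\begin{equation}
\label{squares}
H[\xi]\,R[\xi]=(F[\xi]+G[\xi])^2-N[\xi]^2\le J[\xi]^2.
\end{equation}

Suppose that $H[w]>0$ for some $w$.
Then $J[w]\neq0$ by \eqref{squares}, and $w$ is not a multiple of $v$.
On the line $\xi=v+tw$, $t\in\real$, inequality \eqref{squares} reads
\begin{multline*}
\big(2t\,v^\top Hw+t^2H[w]\big)\,R[v+tw]\\
\le t^2\big(2v^\top Jw+tJ[w]\big)^2.
\end{multline*}
Equality holds at $t=0$, so the two sides have the same derivative there.
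As $R[v]>0$, this gives $v^\top Hw=0$.
Cancelling $t^2$ leaves
\begin{equation*}
H[w]\,R[v+tw]\le\big(2v^\top Jw+tJ[w]\big)^2
\end{equation*}
for all $t\ne0$, and by continuity for $t=0$.
The left side is always positive, since $v+tw\ne0$.
The right side vanishes at $t=-2v^\top Jw/J[w]$, a contradiction.
\end{proof}

We can now prove \cite[Thm.~2]{source}.

\begin{theorem}
\label{thm:nec}
Under Assumptions~\ref{ass:rank} and~\ref{ass:one}, feasibility of \eqref{problem} and of \eqref{program} are equivalent.
A solution $(P,Y)$ of \eqref{program} gives the solution $(P,YP^{-1})$ of \eqref{problem}.
A solution $(P,K)$ of \eqref{problem} gives, for some $\lambda>0$, the solution $(\lambda P,\lambda KP)$ of \eqref{program}.
\end{theorem}

\begin{proof}
The first direction is Theorem~\ref{thm:suff}.
For the second, let $(P,K)$ solve \eqref{problem}, and set $W:=\smat{P\\KP}$,
\begin{gather*}
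F:=(\eta\eta^\top)\otimes\mb Q\succeq0,\qquad N:=-M(\Zc,W),\\
G:=(\gamma^\top\otimes W)^\top\mb A^{-1}(\gamma^\top\otimes W)\succeq0.
\end{gather*}
By a Schur complement, $L(\lambda W)\prec0$ is the same as
\begin{equation}
\label{goal}
F+\lambda^2G\prec\lambda N.
\end{equation}

Fix $\xi\ne0$ in $\real^{sn}$ and let $a:=(\eta^\top\otimes I_n)\xi$ and $b:=(\gamma^\top\otimes W)\xi$.
Then $F[\xi]=\mb Q[a]$, $G[\xi]=\mb A^{-1}[b]$ and
\begin{equation}
\label{along xi}
M(\Zc+E,W)[\xi]=2b^\top Ea-N[\xi]
\end{equation}
for every $E$.
Take $E:=0$ if $F[\xi]G[\xi]=0$.
Otherwise take
\begin{equation}
\label{worst}
E:=\frac{\mb A^{-1}b\,a^\top\mb Q}{\sqrt{F[\xi]G[\xi]}},
\ \text{ so that }\
E^\top\mb AE=\frac{\mb Qa\,a^\top\mb Q}{\mb Q[a]}\preceq\mb Q
\end{equation}
by the Cauchy--Schwarz inequality for $\mb Q\succeq0$.
In both cases $\Zc+E\in\mathcal C$ by \eqref{centered}, and $b^\top Ea=\sqrt{F[\xi]G[\xi]}$.
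Since $(P,K)$ solves \eqref{problem}, the quantity \eqref{along xi} is negative. Hence
\begin{equation*}
2\sqrt{F[\xi]G[\xi]}<N[\xi]\quad\forall\xi\ne0,
\end{equation*}
and in particular $N\succ0$.

If $F$ and $G$ are nonzero, Lemma~\ref{lem:scaling} applies with $\mu<1$ and gives \eqref{goal}.
If $F=0$, \eqref{goal} holds for all small $\lambda>0$; if $G=0$, it holds for all large $\lambda$.
\end{proof}

The scale $\lambda$ depends on the region and on the factors $\eta$, $\gamma$.
For an intersection we therefore keep one scalar per region, which preserves linearity in the unknowns.

\begin{corollary}
\label{cor:nec}
Suppose that Assumption~\ref{ass:rank} holds and that each of the $r$ regions satisfies Assumption~\ref{ass:one}.
Then \eqref{problem multi} is feasible if and only if there are $P=P^\top\succ0$, $Y$ and $\tau_1,\dots,\tau_r>0$ such that, for $i=1,\dots,r$,
\begin{equation}
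\label{program multi}
\bmat{\tau_i(\eta_i\eta_i^\top)\otimes\mb Q+M_i(\Zc,W)&\star\\ \gamma_i^\top\otimes W&-\tau_i\mb A}\prec0.
\end{equation}
In that case $P$ and $K=YP^{-1}$ solve \eqref{problem multi}.
\end{corollary}

\begin{proof}
The matrix in \eqref{program multi} is $\tau_iL_i(W/\tau_i)$, and $M_i$ is linear in $W$.
Apply Theorem~\ref{thm:nec} to each region, with $\tau_i=1/\lambda_i$.
\end{proof}

In \cite[Cor.~2]{source} this equivalence is stated with all $\tau_i=1$.
That form is correct if each pair $(\eta_i,\gamma_i)$ may be replaced by $(\sqrt{\tau_i}\,\eta_i,\gamma_i/\sqrt{\tau_i})$.
For factors fixed in advance its necessity part can fail, as the next example shows.

\begin{example}
Let $n=m=1$, $\Phi=I_2$, $X_1=\bmat{-2&0}$ and $\Delta=1$.
Then $\mb A=I_2$, $\Zc^\top=\bmat{-2&0}$ and $\mb Q=1$, so every consistent $A$ lies in $[-3,-1]$.
Describe $\operatorname{Re}z<0$ by $(\alpha_1,\eta_1,\gamma_1)=(0,1,1)$ and $\operatorname{Re}z>-4$ by $(\alpha_2,\eta_2,\gamma_2)=(-8,-4,\tfrac14)$.
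Problem \eqref{problem multi} is solved by $P=1$, $K=0$.
With $\tau_1=\tau_2=1$, however, the first LMI requires $1-4P+P^2+Y^2<0$, hence $P<4$, while the upper left entry of the second requires $16-4P<0$.
\end{example}

\section{Comparison with alternative proofs}
\label{sec:comparison}

\subsection{Sufficiency}

The identity behind Theorem~\ref{thm:suff} is the elementary half of the S-procedure, which is used in a similar way for \cite[Prop.~1]{source}.
Factoring $\beta$ in robust pole placement goes back to \cite{chilali1999}.
We claim no new idea for this direction.
Working with \eqref{centered} does remove the matrix square roots and the parametrization \cite[Prop.~1]{viaPetersen}, whose proof needs an eigendecomposition to cover singular $\mb Q$.

\subsection{Necessity}

Testing against a rank-one perturbation, as in \eqref{worst}, is the usual first step towards Petersen's lemma \cite{petersen1987}.
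The proofs differ in how they then reach \eqref{goal}.
Petersen's route quotes the result on three quadratic forms from \cite{petersen1986}.
The other routes quote the S-lemma, whose standard proofs are surveyed in \cite{polik2007}.
They use convexity of a joint range \cite{dines1941} followed by separation, or semidefinite duality followed by extraction of a rank-one solution, or Yuan's continuity argument over a family of eigenvalue problems \cite{yuan1990}.
A later proof uses a calculus of dual cones \cite{hauser2013}.
In place of any of these, Lemma~\ref{lem:scaling} uses one maximum on a sphere, one derivative of a polynomial and the root of an affine function.
It needs no Slater condition and no information on eigenvalue multiplicities.

The statement of Lemma~\ref{lem:scaling} is a quantitative form of the result in \cite{petersen1986}: once an optimal $\lambda$ is known to exist, equality in the arithmetic--geometric mean inequality at $v$ forces its value.
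Quadratic upper bounds of this kind are studied for products of several forms in \cite{yuanParrilo2021}, and for power means in \cite{peregudin2026}, where exactness is obtained under a convexity hypothesis.
Combining stationarity at a global optimizer with a comparison at a second point on a line is familiar from trust-region problems \cite{gay1981,more1993}.
The step we have not seen elsewhere is to apply this to the difference of squares \eqref{squares}.
Cancelling $t^2$ there also covers the tangent directions, $v^\top Jw=0$, which such comparisons usually have to treat separately.

\begin{thebibliography}{99}

\bibitem{viaPetersen}
A.~Bisoffi, C.~De~Persis, and P.~Tesi.
\newblock Data-driven control via {P}etersen's lemma.
\newblock {\em arXiv:2109.12175}, 2021.

\bibitem{source}
A.~Bisoffi, C.~De~Persis, and P.~Tesi.
\newblock Learning controllers for performance through {LMI} regions.
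\newblock {\em arXiv:2110.10777}, version of October 2021.

\bibitem{chilali1996}
M.~Chilali and P.~Gahinet.
\newblock {$H_\infty$} design with pole placement constraints: an {LMI} approach.
\newblock {\em IEEE Trans. Autom. Control}, 41(3):358--367, 1996.

\bibitem{chilali1999}
M.~Chilali, P.~Gahinet, and P.~Apkarian.
\newblock Robust pole placement in {LMI} regions.
\newblock {\em IEEE Trans. Autom. Control}, 44(12):2257--2270, 1999.

\bibitem{dines1941}
L.~L. Dines.
\newblock On the mapping of quadratic forms.
\newblock {\em Bull. Amer. Math. Soc.}, 47:494--498, 1941.

\bibitem{duffin1955}
R.~J. Duffin.
\newblock A minimax theory for overdamped networks.
\newblock {\em J. Rational Mech. Anal.}, 4:221--233, 1955.

\bibitem{gay1981}
D.~M. Gay.
\newblock Computing optimal locally constrained steps.
\newblock {\em SIAM J. Sci. Stat. Comput.}, 2:186--197, 1981.

\bibitem{hauser2013}
R.~Hauser.
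\newblock The {S}-procedure via dual cone calculus.
\newblock {\em arXiv:1305.2444}, 2013.

\bibitem{khlebnikov2008}
M.~V. Khlebnikov and P.~S. Shcherbakov.
\newblock Petersen's lemma on matrix uncertainty and its generalizations.
\newblock {\em Autom. Remote Control}, 69(11):1932--1945, 2008.

\bibitem{more1993}
J.~J. Mor\'e.
\newblock Generalizations of the trust region problem.
\newblock {\em Optim. Methods Softw.}, 2:189--209, 1993.

\bibitem{peregudin2026}
A.~Peregudin.
\newblock Sharp quadratic majorants of weighted power means of quadratic forms.
\newblock {\em arXiv:2609.39921}, 2026.

\bibitem{petersen1987}
I.~R. Petersen.
\newblock A stabilization algorithm for a class of uncertain linear systems.
\newblock {\em Systems \& Control Letters}, 8(4):351--357, 1987.

\bibitem{petersen1986}
I.~R. Petersen and C.~V. Hollot.
\newblock A {R}iccati equation approach to the stabilization of uncertain linear systems.
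\newblock {\em Automatica}, 22(4):397--411, 1986.

\bibitem{polik2007}
I.~P\'olik and T.~Terlaky.
\newblock A survey of the {S}-lemma.
\newblock {\em SIAM Review}, 49(3):371--418, 2007.

\bibitem{vanwaarde2023}
H.~J. van Waarde, M.~K. Camlibel, J.~Eising, and H.~L. Trentelman.
\newblock Quadratic matrix inequalities with applications to data-based control.
\newblock {\em SIAM J. Control Optim.}, 2023. arXiv:2203.12959.

\bibitem{vanwaarde2022}
H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi.
\newblock From noisy data to feedback controllers: nonconservative design via a matrix {S}-lemma.
\newblock {\em IEEE Trans. Autom. Control}, 2022. arXiv:2006.00870.

\bibitem{yuanParrilo2021}
C.~Yuan and P.~A. Parrilo.
\newblock Semidefinite relaxations of products of nonnegative forms on the sphere.
\newblock {\em arXiv:2102.13220}, 2021.

\bibitem{yuan1990}
Y.~Yuan.
\newblock On a subproblem of trust region algorithms for constrained optimization.
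\newblock {\em Math. Program.}, 47:53--63, 1990.

\end{thebibliography}

\end{document}
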